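# Beyond Potential Reduction: Exact Critical Points of Schatten-Regularized SDPs for the Arithmetic Cost of One Interior-Point Step

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schatten $p$-regularization, with $0<p<1$, is a way of drawing low-rank solutions out of semidefinite programs (SDPs), such as those arising in network localization. For fixed $p$, Ji, Sze, Zhou, So and Ye showed that a potential reduction algorithm reaches an $\epsilon$-optimal or $\epsilon$-first-order critical point in $\tilde O(n/\epsilon)$ iterations. In this paper, we show that the dependence on $\epsilon$ can be removed and that the work of a single dense iteration suffices. Consider a program with an $n\times n$ variable and $m$ constraints, whose linear term is nonnegative on the feasible region. From any given feasible point, our deterministic algorithm computes an *exact* first-order critical point of rank at most $\sqrt{2m}$ and no larger objective value. In exact real arithmetic, with spectral decomposition as a primitive, it uses one decomposition of order $n$ and $O(mn^\omega+m^\omega\log(2+n/\sqrt m))$ further operations, where $\omega$ is the matrix multiplication exponent. If the given point is positive definite, the same work yields a strictly feasible point that satisfies first- and second-order conditions to any prescribed accuracy. Finally, we show that exact critical points are at least as hard to compute as solutions of dense linear systems of order $\Theta(m)$. We make no claim about bit complexity.**

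## I. Introduction

Recovering the positions of wireless nodes from a few pairwise distances can be cast as a search for a low-rank positive semidefinite matrix in an affine space [1], [2]. Dropping the rank requirement gives an SDP, whose solutions often have too high a rank. To favor low rank, Ji et al. [3] proposed the problem

$$\begin{aligned}\text{minimize}\quad&\pi(Z)=\operatorname{tr}(CZ)+\mu f_p(Z)\\ \text{subject to}\quad&\operatorname{tr}(A_iZ)=b_i\ \text{ for } i=1,\dots,m,\qquad Z\in\mathcal S^n_+,\end{aligned}\tag{1}$$

where $\mu>0$, $p\in(0,1)$ and $f_p(Z)=\operatorname{tr}(Z^p)$. Global minimization is NP-hard even for diagonal matrices [4], so one settles for critical points.

Building on [4], [5], the main theorem of [3] gives a potential reduction algorithm for this task. It requires the feasible region to lie in a ball of radius $R$, and it starts from a feasible point whose eigenvalues are at least $r\in(0,1]$. It returns an $\epsilon$-optimal or $\epsilon$-first-order critical point after

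$$O\!\left(\frac{n}{\min\{p,\epsilon\}}\log\frac{R\,(\|C\|_F+\mu n^{1-p/2})}{\epsilon r}\right)\tag{2}$$

iterations. Implemented directly with dense linear algebra, each iteration takes a spectral decomposition of order $n$ and $O(mn^\omega+n^2m^{\omega-1})$ operations.

Later work has treated wider classes of objectives and second-order conditions. Bian et al. [6] and Haeser et al. [7] considered polyhedral constraints. For general cones, and under smoothness assumptions in the barrier norm, Dvurechensky and Staudigl [8] obtained $O(\epsilon^{-2})$ and $O(\epsilon^{-3/2})$ iteration bounds, and He and Lu [9] obtained an implementable $O(\epsilon^{-3/2})$ method. Proximal methods for the least-squares version of the problem also remain under active study [10]. All of these methods approach a critical point gradually. For smooth objectives there is a reason: computing an exact KKT point of a box-constrained quadratic program is CLS-complete [11]. It is natural to ask whether Problem (1) must also be solved gradually.

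In this paper, we show that it need not be. We work in exact real arithmetic with spectral decompositions, as the analysis in [3] does, and we assume that a feasible point is given and that the linear term is nonnegative on the feasible region. Our first contribution is an algorithm that returns an *exact* first-order critical point, in the sense of [3], for the cost of one of the iterations counted in (2). It needs neither boundedness nor strict feasibility, and its operation count does not involve $p$, $\mu$, $R$ or $r$.

That point is usually singular, and the definition in [3] tests dual feasibility only on its range. The points produced by potential reduction are positive definite and are therefore dual feasible on the whole space. Our second contribution is to recover this stronger certificate, together with the second-order condition of [9]. Given a strictly feasible starting point, we obtain both in closed form for every $\epsilon>0$.

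Our approach has several antecedents. Ge et al. [4] observed that all vertices are local minimizers in $\ell_p$ minimization over a polyhedron, and we use a semidefinite counterpart of this fact. The rank bound for extreme points, and the procedure that lowers the rank by repeated line searches, are due to Barvinok [12] and Pataki [13]; see also [14]. That procedure may solve up to $n$ large linear systems. Fast matrix multiplication was applied to the analogous problem for linear programs by Beling and Megiddo [15]. To reach our bound, we combine a recursion in the spirit of fast triangular factorization [16] with a Kronecker-product version of the grouping idea from fast Carathéodory algorithms [17], [18].

In Section II, we fix the notation and the model of computation. Section III develops the algorithm and proves the main theorem. Section IV examines how far the guarantee and the running time can be pushed. Section V specializes the result to network localization, and Section VI concludes.

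## II. Preliminaries

We write $\mathcal S^n$, $\mathcal S^n_+$ and $\mathcal S^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices of order $n$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Let

$$\mathcal A(Z)=(\operatorname{tr}(A_iZ))_{i=1}^m,\qquad \mathcal A^T(y)=\sum_{i=1}^m y_iA_i,\qquad \mathcal F=\{Z\in\mathcal S^n_+:\mathcal A(Z)=b\}.$$

Powers of a singular $Z\in\mathcal S^n_+$ are taken on its range. For $Z\in\mathcal S^n_{++}$, set $\|H\|_Z=\|Z^{-1/2}HZ^{-1/2}\|_F$.

We use three standard facts from matrix analysis [19].

1. The function $f_p$ is concave and monotone on $\mathcal S^n_+$, and $\nabla f_p(Z)=pZ^{p-1}$ on $\mathcal S^n_{++}$.
2. (Löwner–Heinz) If $0\prec X\preceq Y$, then $X^{p-1}\succeq Y^{p-1}$.
3. (Daleckii–Krein) If $Z\succ0$ has eigenvalues $z_1\ge\dots\ge z_n$, then in its eigenbasis
$$\nabla^2f_p(Z)[H,H]=-\sum_{i,j}\gamma_{ij}H_{ij}^2,\qquad \gamma_{ij}=p\,\frac{z_j^{p-1}-z_i^{p-1}}{z_i-z_j},\tag{3}$$
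with $\gamma_{ij}=p(1-p)z_i^{p-2}$ when $z_i=z_j$.

In our model, arithmetic operations, comparisons and real powers of scalars have unit cost. The spectral decomposition of a symmetric matrix is a primitive. Our algorithm uses one decomposition of order $n$, which we count separately. All the others have order $O(\sqrt m)$, and we charge each of them the cube of its order.

Fix any $\omega\in(2,3]$ for which matrices of order $k$ can be multiplied in $O(k^\omega)$ operations. Inverses and null-space bases then also cost $O(k^\omega)$ [16], [20]. Let $a\ge k$. Splitting into square blocks shows that the product of an $a\times k$ matrix with a $k\times k$ matrix, or of a $k\times a$ matrix with an $a\times k$ matrix, costs $O(ak^{\omega-1})$. By passing to the Gram matrix, the same bound holds for a null-space basis of an $a\times k$ matrix.

## III. A Rank Reduction Algorithm and Its Complexity Analysis

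We make the following assumptions on Problem (1):

1. A point $Z_0\in\mathcal F$ is given.
2. We have $\operatorname{tr}(CZ)\ge0$ for all $Z\in\mathcal F$.
3. We have $b\ne0$.

The first weakens the strict feasibility assumption of [3], and the second is the normalization used there. The third excludes a trivial case, since $Z=0$ is globally optimal when $b=0$. Under these assumptions, $\pi>0$ on $\mathcal F$.

**Definition 1.** *Let $Z\in\mathcal F$ have rank $k$. Write $Z=U\Lambda U^T$, where $U\in\mathbb R^{n\times k}$ has orthonormal columns and $\Lambda\succ0$ is diagonal.*

1. *(cf. [3]) $Z$ is an* $\epsilon$-first-order critical point *if, for some $y\in\mathbb R^m$, the matrix $S=C+\mu pZ^{p-1}-\mathcal A^T(y)$ satisfies*
$$U^TSU\succeq0\qquad\text{and}\qquad 0\le\operatorname{tr}(SZ)\le\epsilon\,\pi(Z).\tag{4}$$
*When $\epsilon=0$, we call $Z$ an* exact *first-order critical point.*
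2. *$Z$ is an* interior $\epsilon$-second-order critical point *if $Z\succ0$ and, for some $y$ and with $S$ as above,*
$$S\succeq0,\qquad \operatorname{tr}(SZ)\le\epsilon\min\{1,\pi(Z)\},\tag{5}$$
$$\nabla^2\pi(Z)[H,H]\ge-\epsilon\|H\|_Z^2\quad\text{whenever }\mathcal A(H)=0.\tag{6}$$
3. *$Z$ is* basic *if the map $\mathcal M:\mathcal S^k\to\mathbb R^m$ given by $\mathcal M(X)=\mathcal A(UXU^T)$ is injective.*

Condition (5) implies (4). It also gives $\|Z^{1/2}SZ^{1/2}\|_F\le\epsilon$, so (5) and (6) imply the second-order stationarity conditions of [9] for the barrier $-\log\det$. The basic points are the extreme points of $\mathcal F$ [13], and injectivity of $\mathcal M$ forces $k(k+1)/2\le m$.

Here is an outline of the algorithm. We first observe that basic points are exactly critical. We then find a basic point quickly when the order of the matrix is $O(\sqrt m)$, and we reduce the general case to a logarithmic number of such small problems. Lastly, we move from the basic point into the interior by an explicitly computed amount.

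**Proposition 1.** *Every basic point is an exact first-order critical point.*

*Proof:* Since $\mathcal M$ is injective, its adjoint $\mathcal M^T(y)=U^T\mathcal A^T(y)U$ is surjective. Hence there is a $y_0$ with

$$U^T\mathcal A^T(y_0)U=U^TCU+\mu p\Lambda^{p-1}.\tag{7}$$

For this multiplier, $U^TSU=0$ and $\operatorname{tr}(SZ)=\operatorname{tr}(U^TSU\Lambda)=0$. ∎

To control the objective, we linearize it once and set

$$G=C+\mu pZ_0^{p-1}.$$

Applying concavity of $f_p$ on the range of $Z_0$ gives

$$\pi(Z)\le\pi(Z_0)+\operatorname{tr}(G(Z-Z_0))\quad\text{if }Z\succeq0\text{ and }\operatorname{range}Z\subseteq\operatorname{range}Z_0.\tag{8}$$

If $D\succeq0$ and $\mathcal A(D)=0$, then $Z_0+\alpha D\in\mathcal F$ for all $\alpha\ge0$. Assumption 2 then gives $\operatorname{tr}(CD)\ge0$. Therefore

$$\operatorname{tr}(GD)\ge0\quad\text{for all }D\succeq0\text{ with }\mathcal A(D)=0.\tag{9}$$

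This property takes the place of boundedness. We now turn to the small problem.

**Proposition 2.** *Let $q\le7\sqrt m$ and $B_1,\dots,B_m,\tilde G\in\mathcal S^q$, and put $\mathcal B(\Theta)=(\operatorname{tr}(B_i\Theta))_{i=1}^m$. Suppose that $\operatorname{tr}(\tilde GD)\ge0$ for all $D\succeq0$ with $\mathcal B(D)=0$. Then, in $O(m^\omega)$ operations, one can compute $L\in\mathbb R^{q\times s}$ such that*

$$\mathcal B(LL^T)=\mathcal B(I),\qquad \operatorname{tr}(\tilde GLL^T)\le\operatorname{tr}(\tilde G),$$

*and $X\mapsto\mathcal B(LXL^T)$ is injective on $\mathcal S^s$. In particular, $s\le\sqrt{2m}$.*

*Proof:* We define a recursive procedure $\mathrm{Reduce}(\Theta,\mathcal L)$. Its input is a matrix $\Theta\succeq0$ with its spectral decomposition, and a basis of a subspace $\mathcal L\subseteq\ker\mathcal B$ whose elements all have range in $\operatorname{range}\Theta$. It returns a matrix $\Theta'\succeq0$, with its spectral decomposition, such that

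- (a) $\Theta'\in\Theta+\mathcal L$ and $\operatorname{tr}(\tilde G\Theta')\le\operatorname{tr}(\tilde G\Theta)$;
- (b) no nonzero element of $\mathcal L$ has range in $\operatorname{range}\Theta'$.

Note that (a) implies $\operatorname{range}\Theta'\subseteq\operatorname{range}\Theta$. Let $h=\dim\mathcal L$. If $h=0$, the procedure returns $\Theta$. Otherwise, there are two cases.

*Case 1: $h=1$.* Let $H$ span $\mathcal L$. We can choose its sign so that $\operatorname{tr}(\tilde GH)\le0$ and $H$ has a negative eigenvalue. Indeed, if $\operatorname{tr}(\tilde GH)<0$, the hypothesis rules out $H\succeq0$. If $\operatorname{tr}(\tilde GH)=0$, either sign is available.

The smallest eigenvalue of $\Theta^{-1/2}H\Theta^{-1/2}$ is then some $-\nu<0$. Return $\Theta'=\Theta+H/\nu$, which is positive semidefinite and has smaller rank than $\Theta$. Property (a) is clear. If the range of $H$ were contained in that of $\Theta'$, then so would be the range of $\Theta=\Theta'-H/\nu$. This contradicts the drop in rank and proves (b).

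*Case 2: $h\ge2$.* Let $\mathcal L_1$ be the span of the first $\lceil h/2\rceil$ basis elements, and compute $\Theta_1=\mathrm{Reduce}(\Theta,\mathcal L_1)$. Let $P$ be the orthogonal projector onto $\ker\Theta_1$, and compute a basis of

$$\mathcal L_2=\{H\in\mathcal L:HP=0\}.$$

These are exactly the elements of $\mathcal L$ with range in $\operatorname{range}\Theta_1$. Property (b) of the first call gives $\mathcal L_2\cap\mathcal L_1=\{0\}$, so $\dim\mathcal L_2\le\lfloor h/2\rfloor$. Return $\Theta'=\mathrm{Reduce}(\Theta_1,\mathcal L_2)$.

Property (a) follows from the two calls. If $H\in\mathcal L$ has range in $\operatorname{range}\Theta'\subseteq\operatorname{range}\Theta_1$, then $H\in\mathcal L_2$. Property (b) of the second call then gives $H=0$.

Now compute a basis of $\ker\mathcal B$, at cost $O(m^\omega)$, and call $\mathrm{Reduce}(I,\ker\mathcal B)$. Factor the result as $LL^T$ with $L$ of full column rank. Properties (a) and (b) give the stated conclusions.

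It remains to count operations. Every call in Case 1 lowers the rank, and the rank never rises. There are thus at most $q$ such calls, at a total cost of $O(q^4)$.

Apart from its recursive calls, a call in Case 2 forms $P$ and $h$ products of order $q$. It then finds the null space of a $q^2\times h$ matrix and forms the new basis. Since $h\le q^2$, this costs $O(hq^\omega+q^2h^{\omega-1})$.

At depth $j$ there are at most $2^j$ calls, each with $h\le\lceil q^2/2^j\rceil$. Case 2 can occur only if $2^j<q^2$, and then $h\le2q^2/2^j$. The total cost of Case 2 is therefore

$$\sum_{j:\,2^j<q^2}O\!\left(q^{2+\omega}+q^{2\omega}2^{-j(\omega-2)}\right)=O(q^{2\omega})=O(m^\omega),$$

where we used $\omega>2$. ∎

A line search ordinarily removes only one eigenvalue. To handle large $n$, we restrict the search to matrices of the form $\Theta\otimes I_w$, whose eigenvalues vanish $w$ at a time. Put $\ell=\log_2(2+n/\sqrt m)$.

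**Proposition 3.** *Using one spectral decomposition of order $n$ and $O(mn^\omega+m^\omega\ell)$ operations, one can compute a basic point $Z^*$, together with its spectral decomposition, such that*

$$\operatorname{range}Z^*\subseteq\operatorname{range}Z_0\qquad\text{and}\qquad\operatorname{tr}(GZ^*)\le\operatorname{tr}(GZ_0).$$

*Proof:* From the spectral decomposition of $Z_0$, compute $G$ and $V=Z_0^{1/2}$. We maintain the invariant

$$VV^T\in\mathcal F,\qquad \operatorname{range}V\subseteq\operatorname{range}Z_0,\qquad\operatorname{tr}(GVV^T)\le\operatorname{tr}(GZ_0).$$

Let $c$ denote the current number of columns of $V$, and let $q=\lceil6\sqrt m\rceil\le7\sqrt m$.

While $c>q$, perform the following round. Put $w=\lceil c/q\rceil\le2c/q$. Pad $V$ with zero columns and write $V=[V_1\ \cdots\ V_q]$, with each $V_a\in\mathbb R^{n\times w}$. For $\Theta\in\mathcal S^q$, define

$$\Phi(\Theta)=V(\Theta\otimes I_w)V^T=\sum_{a,a'}\Theta_{aa'}V_aV_{a'}^T.$$

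Define $B_i,\tilde G\in\mathcal S^q$ by

$$(B_i)_{aa'}=\operatorname{tr}(V_a^TA_iV_{a'}),\qquad \tilde G_{aa'}=\operatorname{tr}(V_a^TGV_{a'}).\tag{10}$$

Then $\Phi(I)=VV^T$, $\mathcal B(\Theta)=\mathcal A(\Phi(\Theta))$ and $\operatorname{tr}(\tilde G\Theta)=\operatorname{tr}(G\Phi(\Theta))$. Since $\Phi$ preserves positive semidefiniteness, (9) supplies the hypothesis of Proposition 2.

Let $L$ be the output of that proposition, and replace $V$ by $V(L\otimes I_w)$. The new value of $VV^T$ is $\Phi(LL^T)$, so the invariant persists. The new number of columns is

$$sw\le\sqrt{2m}\cdot\frac{2c}{q}\le\frac c2.$$

Once $c\le q$, perform one last round with $w=1$ and with $c$ in place of $q$. For the resulting matrix $V^*$, the map $X\mapsto\mathcal A(V^*XV^{*T})$ is injective. In particular, $V^*$ has full column rank, since a nonzero null vector $x$ would put $xx^T$ in the kernel of this map. Hence $Z^*=V^*V^{*T}$ is basic. Its spectral decomposition is obtained from that of $V^{*T}V^*$, which has order at most $\sqrt{2m}$.

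There are $O(\ell)$ rounds, so the calls to Proposition 2 cost $O(m^\omega\ell)$. To obtain (10), we store the matrices $V^TA_iV$ and $V^TGV$ and take traces of their blocks. Forming them initially costs $O(mn^\omega)$. In a round with $c$ columns, updating them costs $O(mc^\omega)$ and updating $V$ costs $O(nc^{\omega-1})$. As $c$ halves in each round, these costs sum to $O(mn^\omega)$. ∎

We now pass to the interior. The idea is that $Z^{p-1}$ becomes very large on $\ker Z^*$ as $Z$ approaches $Z^*$. This makes the dual slack positive semidefinite, provided that we leave it a small margin on the range of $Z^*$.

**Proposition 4.** *Suppose that $Z_0\succ0$, and let $Z^*$ be as in Proposition 3. After $O(mn^\omega+m^\omega)$ operations of preprocessing, one can compute, for any $\epsilon>0$ and in $O(n^2+m)$ operations, an interior $\epsilon$-second-order critical point $Z_\epsilon$ and its multiplier. Moreover, $\pi(Z_\epsilon)\le\pi(Z_0)$.*

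*Proof:* Write $Z^*=U\Lambda U^T$. Let $k$ be its rank and $\lambda$ the smallest diagonal entry of $\Lambda$. Form the matrix of $\mathcal M$ in an orthonormal basis of $\mathcal S^k$, and invert $\mathcal M^T\mathcal M$, which has order at most $m$. Use the inverse to compute $y_0$ satisfying (7) and $y_1$ satisfying $U^T\mathcal A^T(y_1)U=I$. Set

$$\rho=\max\{\|Z_0\|,\|Z^*\|\},\qquad \kappa=\|C-\mathcal A^T(y_0)\|_F+\|\mathcal A^T(y_1)\|_F>0,$$

$$\chi^2=\operatorname{tr}\big((\mathcal M^T\mathcal M)^{-1}\big)\sum_{i=1}^m\|A_i\|_F^2.$$

Together with the evaluation of $\pi(Z^*)$, this is the preprocessing, and it fits within the stated bound.

Given $\epsilon$, put $\epsilon'=\epsilon\min\{1,\pi(Z^*)\}$ and $\eta=\min\{1,\epsilon'/(2n\rho)\}$. Let $t>0$ be the largest number satisfying

$$t\le\frac\rho2,\qquad \mu\lambda^{p-2}t\le\frac\eta2,\qquad \mu p\,t^{p-1}\ge\kappa+\frac{2\kappa^2}{\eta},\tag{11}$$

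$$\mu n t^p\le\frac{\epsilon'}8,\qquad n\kappa t\le\frac{\epsilon'}4,\qquad \mu\Big(\frac\lambda2\Big)^{p-2}(1+\chi^2)\rho t\le\frac\epsilon4.\tag{12}$$

Each inequality is an explicit upper bound on $t$, so $t$ is found in $O(1)$ operations. With $\delta=t/\rho$, return

$$Z=Z_\epsilon=(1-\delta)Z^*+\delta Z_0,\qquad y=y_0-\eta y_1.$$

This point is feasible and positive definite, and $Z\preceq Z^*+tI$. By (8), both $\pi(Z)$ and $\pi(Z^*)$ are at most $\pi(Z_0)$. Concavity then gives $\pi(Z)\ge\pi(Z^*)$.

Let $E=C-\mathcal A^T(y)$, so that $S=E+\mu pZ^{p-1}$. We have

$$\|E\|\le\kappa,\qquad U^TEU=\eta I-\mu p\Lambda^{p-1}.\tag{13}$$

*Dual feasibility.* By the Löwner–Heinz inequality,

$$S\succeq E+\mu p(Z^*+tI)^{p-1}.$$

Split the right-hand side into blocks along the range and kernel of $Z^*$. By (11) and (13), the range block is

$$\eta I-\mu p\big(\Lambda^{p-1}-(\Lambda+tI)^{p-1}\big)\succeq(\eta-\mu\lambda^{p-2}t)I\succeq\frac\eta2I.$$

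The kernel block is at least $(\mu pt^{p-1}-\kappa)I\succeq(2\kappa^2/\eta)I$, and the off-diagonal block has norm at most $\kappa$. Since $(\eta/2)(2\kappa^2/\eta)=\kappa^2$, the whole matrix is positive semidefinite. Thus $S\succeq0$.

*Complementarity.* By (13),

$$\operatorname{tr}(SZ)=(1-\delta)\big(\eta\operatorname{tr}\Lambda-\mu pf_p(Z^*)\big)+\delta\operatorname{tr}(EZ_0)+\mu pf_p(Z).$$

Monotonicity of $f_p$ and subadditivity of $x^p$ give $f_p(Z)\le f_p(Z^*)+nt^p$. We also have

$$\delta f_p(Z^*)\le nt\rho^{p-1}\le nt^p,\qquad \delta\operatorname{tr}(EZ_0)\le n\kappa t.$$

By (12), it follows that

$$\operatorname{tr}(SZ)\le\eta n\rho+2\mu nt^p+n\kappa t\le\epsilon'\le\epsilon\min\{1,\pi(Z)\}.$$

This proves (5).

*Curvature.* Let $\mathcal A(H)=0$, and let $Q=I-UU^T$. Since $\|Z\|\le\rho$ and $QZQ=\delta QZ_0Q\preceq tQ$, we have

$$\|HQ\|_F\le\|Z^{1/2}\|\,\|H\|_Z\,\|Z^{1/2}Q\|\le\sqrt{\rho t}\,\|H\|_Z.$$

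Write $H=UXU^T+H'$ with $X=U^THU$. The two terms are orthogonal, and $\|H'\|_F^2\le2\|HQ\|_F^2$. From $\mathcal M(X)=-\mathcal A(H')$ we get $\|X\|_F\le\chi\|H'\|_F$. Hence

$$\|H\|_F^2\le2(1+\chi^2)\rho t\,\|H\|_Z^2.\tag{14}$$

The eigenvalues of $Z$ satisfy $z_j\ge\lambda/2$ for $j\le k$ and $z_j\le t$ for $j>k$. For $z_j\le z_i$, the coefficients in (3) obey

$$\gamma_{ij}\le z_j^{p-2}\qquad\text{and}\qquad\gamma_{ij}z_iz_j\le z_j^p.$$

The first bound is the mean value theorem. The second is immediate for $z_i=z_j$, and otherwise follows from $z_iz_j^p-z_jz_i^p\le(z_i-z_j)z_j^p$.

Apply the first bound when $i,j\le k$, and the second to all other pairs. As $\|H\|_Z^2=\sum_{i,j}H_{ij}^2/(z_iz_j)$, we obtain

$$-\nabla^2\pi(Z)[H,H]\le\mu\Big(\frac\lambda2\Big)^{p-2}\|H\|_F^2+\mu t^p\|H\|_Z^2\le\epsilon\|H\|_Z^2,$$

where the last step uses (12) and (14). This proves (6). ∎

The preprocessing needed to compute $y_0$ does not use $Z_0\succ0$. Combining (8) with Propositions 1, 3 and 4, we arrive at our main result.

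**Theorem 1.** *Let $p\in(0,1)$ and $\mu>0$ be arbitrary, and suppose that Assumptions 1–3 hold. In the model of Section II, the deterministic algorithm above uses one spectral decomposition of order $n$ and*

$$O\!\left(mn^\omega+m^\omega\log\big(2+n/\sqrt m\big)\right)\tag{15}$$

*further operations, where the implied constant depends only on $\omega$.*

1. *It returns an exact first-order critical point $Z^*$ of Problem (1) and its multiplier, with $\operatorname{rank}Z^*\le\sqrt{2m}$ and $\pi(Z^*)\le\pi(Z_0)$.*
2. *If $Z_0\succ0$, then for any given $\epsilon>0$ it also returns an interior $\epsilon$-second-order critical point $Z_\epsilon$ and its multiplier, with $\pi(Z_\epsilon)\le\pi(Z_0)$. In particular, $Z_\epsilon$ is a strictly feasible $\epsilon$-first-order critical point.*

When the constraints are linearly independent, as in [3], we have $m\le n^2$. Then $m^\omega\ell=O(n^2m^{\omega-1})$, so (15) is within the cost of one dense iteration of potential reduction. The entire factor (2) is thus removed, and the output satisfies the criticality conditions that [3] obtains. For $\omega<2.5$, the count (15) is also below the bound $\tilde O(\sqrt n\,(mn^2+m^\omega+n^\omega)\log(1/\epsilon))$ of Jiang et al. [21] for solving a single linear SDP.

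Like (2), the bound (15) counts operations on real numbers. The step $\delta$ in Proposition 4 depends on the conditioning of $Z^*$ through $\lambda$, $\kappa$ and $\chi$. We have not bounded these quantities in terms of the input, so Theorem 1 is not a statement about bit complexity.

## IV. Optimality Analysis

The point $Z^*$ has a stronger property than Definition 1 requires: the objective rises with infinite slope along every feasible segment that leaves it.

**Proposition 5.** *Let $Z^*$ be basic, and let $X\in\mathcal F\setminus\{Z^*\}$. Then*

$$\lim_{\alpha\searrow0}\frac{\pi(Z^*+\alpha(X-Z^*))-\pi(Z^*)}{\alpha}=+\infty.$$

*Proof:* Let $k=\operatorname{rank}Z^*$. Since $Z^*$ is basic, the range of $X$ is not contained in that of $Z^*$. Hence $W=(X+Z^*)/2$ has a positive $(k+1)$-st largest eigenvalue $\nu$.

For $\alpha<1/2$, the point in question is $(1-2\alpha)Z^*+2\alpha W$. Its $k$ largest eigenvalues dominate those of $(1-2\alpha)Z^*$, and its next eigenvalue is at least $2\alpha\nu$. The numerator is therefore at least $\mu(2\alpha\nu)^p-O(\alpha)$. ∎

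Unlike in the polyhedral setting of [4], this does not make $Z^*$ a local minimizer, because descent may be possible along a curve. For example, take $n=2$, $C=\operatorname{Diag}(0,1)$ and the single constraint $\operatorname{tr}Z=1$. Every feasible rank-one matrix is basic, but only $\operatorname{Diag}(1,0)$ is a local minimizer. The criticality conditions of [3] do not distinguish among these points, and neither does Theorem 1.

We next consider the running time. When $n=\Theta(\sqrt m)$, the bound (15) is $O(m^\omega)$. The following reduction shows that lowering it would give a faster algorithm for general linear systems.

**Proposition 6.** *Solving a nonsingular linear system of order $N$ reduces, in $O(N^2)$ operations, to finding an exact first-order critical point of an instance of (1) with $m=\Theta(N)$ and $n=\Theta(\sqrt N)$. The instance satisfies Assumptions 1–3, its feasible region is bounded, and $Z_0=I$.*

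*Proof:* Let the system be $Bx=g$. By padding, assume that $N=h^2$, and put $n=2h+2$. For $x\in\mathbb R^N$, let $Y(x)$ be the $h\times h$ matrix with entries $x$, and define

$$H(x,\tau)=\operatorname{Diag}\left(\begin{bmatrix}0&Y(x)\\Y(x)^T&0\end{bmatrix},\begin{bmatrix}0&\tau\\\tau&0\end{bmatrix}\right).$$

Impose the linear constraints that $Z=I+H(x,\tau)$ for some $(x,\tau)$ with $Bx=\tau g$. There are $n(n+1)/2-1$ of them. They fix the trace of $Z$, so $\mathcal F$ is bounded. Take $C=(e_{n-1}+e_n)(e_{n-1}+e_n)^T\succeq0$.

If $I$ were exactly critical, then (4) would force $S=0$. The matrix $C+\mu pI$ would then be orthogonal to $\ker\mathcal A$. However, its inner product with $H(B^{-1}g,1)\in\ker\mathcal A$ equals $2$. Every exact critical point therefore has $\tau\ne0$, and its entries give the solution $x/\tau$. ∎

## V. Application to Network Localization

Consider a network with sensor set $V_s$, measured edge set $E$ and target dimension $d$. The Biswas–Ye relaxation [1] has order $n=d+|V_s|$ and $m=|E|+d(d+1)/2$ constraints. Each distance constraint has a rank-one matrix, and the remaining constraints, which fix the leading $d\times d$ block to the identity, have matrices of rank at most two. This structure removes the term $mn^\omega$ from (15).

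**Proposition 7.** *Suppose that each $A_i$ is given as a sum of $O(1)$ terms $uv^T$. Then Theorem 1 holds with (15) replaced by $O((m+n)^\omega\ell)$.*

*Proof:* In each round of Proposition 3, compute $V^Tu$ and $V^Tv$ for all $O(m)$ terms at once. Also compute $V^TGV$ and the update of $V$. This costs $O((m+n)^\omega)$.

A term $uv^T$ contributes $\langle V_a^Tu,V_{a'}^Tv\rangle$ to entry $(a,a')$ of $B_i$ in (10). These entries form the product of a $q\times w$ matrix and a $w\times q$ matrix, which costs

$$O(q^\omega+wq^{\omega-1})=O(m^{\omega/2}+nm^{\omega/2-1}).$$

The total over all terms is $O((m+n)m^{\omega/2})=O((m+n)^\omega)$.

In Proposition 4, the matrix of $\mathcal M$ is obtained in the same way from the vectors $U^Tu$ and $U^Tv$. Each $\mathcal A^T(y)$ is a product of an $n\times O(m)$ matrix and an $O(m)\times n$ matrix, and each $\|A_i\|_F^2$ costs $O(n)$. These steps also fit within $O((m+n)^\omega)$. ∎

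For a connected network and fixed $d$, any feasible point of the relaxation can thus be converted into an exact critical point of its Schatten regularization with one spectral decomposition and $\tilde O(|E|^\omega)$ operations. The conversion does not increase $f_p$, so it can follow any heuristic that maintains feasibility. It also applies when no strictly feasible point exists, as happens for uniquely localizable instances, whose only feasible point has rank $d$ [2].

## VI. Conclusion

We have shown that, given a feasible point and a nonnegative linear term, an exact first-order critical point of a Schatten $p$-regularized SDP can be computed in real arithmetic for the cost of one dense interior-point iteration. Given a strictly feasible point, the same work provides interior first- and second-order certificates of any accuracy. It remains open whether a comparable running time is possible in the bit model. Our results also indicate that an explanation of the good localizations found by potential reduction in [3] will need a finer property than criticality.
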